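# A FINITE-TIME LIMIT SET THEOREM FOR DIFFERENTIAL INCLUSIONS, WITH SHARP RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaïm, Hofbauer, and Sorin proved that a bounded perturbed solution of a differential inclusion in $\mathbb R^m$ has an internally chain transitive limit set. This theorem is strengthened to a finite-time statement that needs neither regularity of the inclusion nor boundedness of the path. If the perturbation has size $O(\varepsilon)$, then, apart from a total time $O(\varepsilon^{-m})$, the visits to a bounded set take place along $O(\varepsilon^{-m})$ approximate periodic orbits of accuracy $O(\varepsilon)$. An exact integral test describes the possible transient times. For stochastic approximations in dimension $m\ge2$, the best accuracy that any choice of step sizes can guarantee in $n$ steps is found up to a constant factor. It is $(\log n/n)^{1/(m+2)}$ for sub-Gaussian noise, and it remains so under conditional moments of order $q$ exactly when $q\ge m+2$. For a small constant step $\gamma$ the threshold is $\sqrt{m\gamma\log(1/\gamma)/8}$, and the constant is exact.

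**Key words.** stochastic approximation, differential inclusions, chain recurrence, rate of convergence, lower bounds, fictitious play

**AMS subject classifications.** 62L20, 34A60, 37B20, 60G42, 91A26

## 1. Introduction.

**1.1. Presentation.** The limit set theorem of Benaïm [2] and Benaïm and Hirsch [3] describes the long-run behavior of a stochastic algorithm by means of Conley's chain recurrence [11]. Benaïm, Hofbauer, and Sorin [4, Theorem 3.6] proved it for differential inclusions. The theorem asks for no gradient structure and no stability, but it gives no speed. That question is among the open problems of [5, section 9].

Later work has extended the theorem to discontinuous dynamics (Nguyen and Yin [18], Borkar and Shah [8]) and to hybrid inclusions (Goebel and Teel [15]). Occupation measures are studied by Faure and Roth [12], Bianchi and Ríos-Zertuche [7], and, with Wasserstein rates for the ODE method, Katselis [17]. Constant steps are treated in [6, 22]. The statements about chain recurrence in this literature are asymptotic. The rates for the iterates that we know of use additional structure, such as a local expansion at an equilibrium [18] or a Lyapunov function with quantified decrease (see Chen and Maguluri [10]).

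Here we find the worst-case speed of the limit set theorem without such structure. The error at a point $x$ is measured by a number $\rho(x)$, the amount by which the inclusion must be enlarged to have a periodic orbit passing near $x$. The results are the following.

- A finite-time theorem holds for every set-valued map and every path (Theorem 3.1). It implies [4, Theorem 3.6] and characterizes the limit sets of all perturbed solutions, bounded or not (Corollary 3.2).
- Along a bounded solution, $\rho^m$ is integrable in time, and this persists under perturbations with integrable $m$th power (Theorem 3.3). No better integrability holds in general (Theorem 3.4).
- For stochastic approximations, upper and lower bounds match in three classes of noise, including the two of [4] (Theorem 3.5). The lower bounds cover all step sizes in $(0,1]$. For constant steps the exact constant is obtained (Theorem 3.6).

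The closest earlier result known to us is due to Papadimitriou and Vishnoi [20, Theorem 3.2]. By a volume argument they show that an exact trajectory of a Lipschitz vector field on a cube, in the absence of approximate equilibria, nearly closes up once within time $O(\varepsilon^{-m})$. Related quantitative forms of recurrence appear in Boshernitzan [9] and Richeson and Wiseman [21]. Our deterministic upper bounds rest on the same pigeonhole principle. The long winding tube of our lower bounds is an idea of Hirsch, Papadimitriou, and Vavasis [16]. We close the tube and place in it a short barrier that only the noise can cross. One rare fluctuation then causes a transient of length $\varepsilon^{-m}$, which accounts for the logarithm and for the critical moment $m+2$.

The rest of Part 1 fixes the definitions, and Part 2 gives examples. The results are stated in Part 3. The upper bounds are proved in Part 4 and the lower bounds in Part 5. Part 6 treats decreasing steps and games.

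**1.2. The differential inclusion.** We write $\|\cdot\|$ for the maximum norm, on $\mathbb R^m$ and on $\mathbb R^m\times\mathbb R^m$, and $|\cdot|$ for the Euclidean norm. Distances refer to $\|\cdot\|$ unless otherwise stated. Consider

$$\dot{\mathbf x}\in F(\mathbf x),\tag{I}$$

where $F$ is any set-valued map on $\mathbb R^m$ with nonempty graph. The standing assumption of [4] is used only where it is mentioned.

*Hypothesis* 1.1. The graph of $F$ is closed, its values are nonempty, compact, and convex, and $\|v\|\le c(1+\|x\|)$ for some constant $c$ and all $v\in F(x)$.

**Definition I.** *For $\varepsilon\ge0$ let $F^\varepsilon(x)=\{v: d((x,v),\operatorname{Graph}F)\le\varepsilon\}$. An* $\varepsilon$-solution *is a locally absolutely continuous path $\mathbf z$ with $\dot{\mathbf z}\in F^\varepsilon(\mathbf z)$ almost everywhere. If $a<b$ and $\mathbf z(a)=\mathbf z(b)$, the set $\mathbf z([a,b])$ is a* closed $\varepsilon$-orbit. *The* recurrence defect *of $x$ is*

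$$\rho(x)=\inf\{\varepsilon:\ x\text{ is within distance }\varepsilon\text{ of a closed }\varepsilon\text{-orbit}\}.$$

The function $\rho$ is $1$-Lipschitz. Constant paths show that $\rho(x)\le\|v\|$ for every $v\in F(x)$.

**Definition II.** *A compact set $L$ is* internally chain transitive *if for all $x,x'\in L$ and $\theta,T>0$ there are finitely many solutions $\mathbf x_i:[0,t_i]\to L$ of* (I)*, with $t_i>T$, such that the first starts within $\theta$ of $x$, each of the others starts within $\theta$ of the end of its predecessor, and the last ends within $\theta$ of $x'$.*

Spreading the jumps of such a chain linearly over its pieces shows that $\rho=0$ on $L$.

**1.3. Perturbed paths.**

**Definition III.** *A* perturbed path *is a measurable function on $\mathbb R_+$, or on an initial segment of it, of the form*

$$\mathbf y(t)=\mathbf y(0)+\int_0^t v(s)\,ds+W(t),\qquad v(t)\in F^{\delta(t)}(\mathbf y(t))\ \text{ a.e.},\tag{II}$$

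*with $v$ locally integrable. The* size of the perturbation *on an interval $I$ is*

$$\Delta(I)=\sup_{t\in I}\delta(t)+\sup_{s,t\in I}\frac{\|W(t)-W(s)\|}{2+|t-s|},$$

*and $\Delta(t)=\Delta([t,\infty))$. The path is a* perturbed solution *if $W$ is locally absolutely continuous and $\Delta(t)\to0$.*

The condition $\Delta(t)\to0$ means that $\delta(t)\to0$ and that the oscillation of $W$ on $[t,t+T]$ tends to $0$ for each $T$. These are therefore the perturbed solutions of [4]. The *limit set* $L(\mathbf y)$ consists of the cluster points of $\mathbf y(t)$ as $t\to\infty$.

**1.4. Stochastic approximations.**

**Definition IV.** *A* process *is a sequence $(x_k,v_k,U_k)$, adapted to a filtration $(\mathcal F_k)$, such that*

$$x_{k+1}=x_k+\gamma_{k+1}(v_k+U_{k+1}),\qquad v_k\in F(x_k),\qquad \mathsf E(U_{k+1}\mid\mathcal F_k)=0,\tag{III}$$

*where the steps $\gamma_k\in(0,1]$ are deterministic.*

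We consider three classes of noise. The first two are those of [4, Proposition 1.4], normalized.

- $(\mathrm G)$: $\ \mathsf E(\exp\langle\theta,U_{k+1}\rangle\mid\mathcal F_k)\le\exp(|\theta|^2/2)$ for all $\theta\in\mathbb R^m$.
- $(\mathrm M_q)$, $q\ge2$: $\ \mathsf E\|U_{k+1}\|^q\le1$.
- $(\mathrm C_q)$, $q>1$: $\ \mathsf E(\|U_{k+1}\|^q\mid\mathcal F_k)\le1$.

Put $\tau_k=\sum_{i=1}^k\gamma_i$ and $S_k=\sum_{i=1}^k\gamma_iU_i$. The *interpolation* $\mathbf w$ equals $x_k$ on $[\tau_k,\tau_{k+1})$. It is a perturbed path with $\delta=0$, and with $v(t)=v_k$ and $W(t)=S_k-(t-\tau_k)v_k$ on that interval. Suppose that between the indices $j$ and $k\le\infty$ the steps are at most $\gamma$ and $\|v_i\|\le M$. If $s<t$ lie in the steps beginning at $\tau_i$ and $\tau_l$, then $\tau_l-\tau_i\le t-s+\gamma$. Hence

$$\Delta([\tau_j,\tau_k])\le\Big(1+\frac\gamma2\Big)\sup_{j\le i<l\le k}\frac{\|S_l-S_i\|}{2+\tau_l-\tau_i}+M\gamma.\tag{1.1}$$

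## 2. Examples.

The first two examples explain the form that a general rate has to take.

*Example* 2.1 (slow contraction). Let $F(x)=\{-\kappa x\}$ with $0<\kappa\le1$. The closed $\varepsilon$-orbits fill the cube $\|z\|\le(1+\kappa)\varepsilon/\kappa$. Thus $\rho(x)=\kappa\|x\|/(1+2\kappa)$ is comparable to the norm of the field, the usual error criterion in smooth optimization. The only internally chain transitive set is $\{0\}$, and it is approached arbitrarily slowly when $\kappa$ is small. So the distance to such sets has no rate that is uniform in $F$.

*Example* 2.2 (late transitions). Let $F(x)=\{-x\}$ for $x<0$, $F(0)=[0,1]$, and $F(x)=\{1-x\}$ for $x>0$, as in [4, Example 3.7]. A solution may rest at $0$ for any length of time before moving toward $1$. One can therefore bound the total duration of the transients, but not the time at which they occur.

*Example* 2.3 (averages and games). Let $x_n$ be the average of outcomes $H_1,\dots,H_n$ in a compact convex set $E$. Suppose that the strategy of a decision maker ensures $\mathsf E(H_{n+1}\mid\mathcal F_n)\in\Psi(x_n)$, whatever the opponents do. This is a process with $\gamma_n=1/n$ and $F(x)=\Psi(x)-x$; see [4, section 2]. Fictitious play is the case in which $x_n$ lists the empirical frequencies of the players, $\Psi$ is the best-response correspondence, and the noise can be taken to be zero.

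## 3. The finite-time limit set theorem.

**3.1. Cycles and limit sets.**

**Definition V.** *An interval $[a,b]$ with $b-a\ge1$ is an* $\varepsilon$-cycle *of $\mathbf y$ if there is an $\varepsilon$-solution $\mathbf p$ on $[a,b]$ with $\mathbf p(a)=\mathbf p(b)$ and $\|\mathbf p(t)-\mathbf y(t)\|\le\varepsilon$ for all $t\in[a,b]$. A half-line $[a,\infty)$ is an $\varepsilon$-cycle if $[a,b]$ is one for arbitrarily large $b$.*

In particular $\rho(\mathbf y(t))\le\varepsilon$ throughout an $\varepsilon$-cycle.

**Theorem 3.1.** *Let $\mathbf y$ be a perturbed path and $I$ a closed interval with $\Delta(I)\le\varepsilon$. Let $K$ be a set whose closed $\varepsilon$-neighborhood is covered by $N$ closed cubes of side $\eta$. Then there are $(\varepsilon+\eta)$-cycles $I_1,\dots,I_j\subset I$, with disjoint interiors, such that*

$$j+\operatorname{meas}\{t\in I\setminus(I_1\cup\dots\cup I_j):\ \mathbf y(t)\in K\}\le N.$$

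*If $\{t\in I:\mathbf y(t)\in K\}$ is unbounded, one of these cycles is a half-line.*

For a cube $K$ of side $d$ one can take $N=\lceil(d+2\varepsilon)/\eta\rceil^m$. The bound depends neither on $F$ nor on the length of $I$.

Recall that $L$ is the *Kuratowski limit* of sets $P_k$ if each point of $L$ is the limit of a sequence $x_k\in P_k$, and all cluster points of sequences $x_k\in P_k$ lie in $L$.

**Corollary 3.2.**

(i) *A nonempty set is the limit set of a perturbed solution if and only if it is the Kuratowski limit of closed $\varepsilon_k$-orbits with $\varepsilon_k\to0$.*

(ii) *Assume Hypothesis* 1.1. *Given a compact set $K$ and $\theta>0$, there is $\varepsilon>0$ with the following property. If $I$ is an $\varepsilon$-cycle of any path $\mathbf y$ and $\mathbf y(I)\subset K$, then $\mathbf y(I)$ is within Hausdorff distance $\theta$ of an internally chain transitive set.*

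(iii) ([4, Theorem 3.6]) *Under Hypothesis* 1.1, *a bounded perturbed solution has an internally chain transitive limit set.*

By (ii), the bounds on cycles are also bounds on the time spent away from the internally chain transitive sets of $F$ itself, uniformly over all paths in $K$.

**3.2. An integral test.** The next result treats all scales at once. Let $r(t)$ be the infimum of the $\varepsilon$ for which $t$ belongs to an $\varepsilon$-cycle of $\mathbf y$, truncated at $1$. Then $\min\{\rho(\mathbf y(t)),1\}\le r(t)$.

**Theorem 3.3.** *For every perturbed path on $\mathbb R_+$ and every cube $K$ of side $d$,*

$$\int_{\{t:\ \mathbf y(t)\in K,\ r(t)>6\Delta(t)\}}r(t)^m\,dt\le(2d+1)^m.$$

*Consequently*

$$\int_{\{t:\ \mathbf y(t)\in K\}}r(t)^m\,dt\le(2d+1)^m+6^m\int_0^\infty\Delta(t)^m\,dt.\tag{3.1}$$

**Theorem 3.4.** *Let $m\ge2$ and let $g:(0,1]\to\mathbb R_+$ be nonincreasing. The following are equivalent.*

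(i) $\int_0^1g(\varepsilon)\,\varepsilon^{m-1}\,d\varepsilon<\infty$.

(ii) *Some $F$ satisfying Hypothesis* 1.1 *has a bounded solution $\mathbf x$ such that*

$$\operatorname{meas}\{t\ge0:\rho(\mathbf x(t))\ge\varepsilon\}\ge g(\varepsilon)\quad\text{for all }\varepsilon\in(0,1].\tag{3.2}$$

*Moreover, $F$ can be chosen so that, for every step sequence with $\sum\gamma_k=\infty$, the interpolation of some bounded process without noise also satisfies* (3.2).

**3.3. Sharp rates for stochastic approximations.** In this subsection $m\ge2$, $K=[-1,1]^m$, and all processes satisfy $\|v_k\|\le1$. They need not stay in $K$. The fraction of time spent in $K$ with defect at least $\varepsilon$ is

$$\Theta_n(\varepsilon)=\frac1{\tau_n}\sum_{k=0}^{n-1}\gamma_{k+1}\mathbf 1\{x_k\in K,\ \rho(x_k)\ge\varepsilon\}.$$

Define a rate $\varepsilon_n^*$ and a step $\gamma_n^*=1/(n(\varepsilon_n^*)^m)$ as follows.

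| Noise | $\varepsilon_n^*$ | $\gamma_n^*$ |
|---|---|---|
| $(\mathrm G)$, or $(\mathrm C_q)$ with $q\ge m+2$ | $(\log n/n)^{1/(m+2)}$ | $(\varepsilon_n^*)^2/\log n$ |
| $(\mathrm M_q)$ | $n^{-1/(m+2+2m/q)}$ | $(\varepsilon_n^*)^{2+2m/q}$ |
| $(\mathrm C_q)$ with $1<q<m+2$ | $n^{-(q-1)/(q(m+1))}$ | $(\varepsilon_n^*)^{(m+q)/(q-1)}$ |

**Theorem 3.5.** *Fix a class of noise. There is a constant $C$, depending only on $m$ and the class, such that the following hold for $n\ge C$.*

(i) *With the constant step $\gamma_n^*$, for every $F$, every process in the class, and every $\lambda\ge1$,*

$$\mathsf E\,\Theta_n(\lambda\varepsilon_n^*)\le C\lambda^{-m}.$$

(ii) *For all steps $\gamma_1,\dots,\gamma_n\in(0,1]$ and every $\lambda\in(0,1]$, there are a single-valued $C$-Lipschitz map $F$ and a process in the class, staying in $K$, such that*

$$\mathsf E\,\Theta_n(\lambda\varepsilon_n^*)\ge1-C\lambda^m.$$

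**Theorem 3.6.** *Consider a constant step $\gamma\to0$ and any horizon $n=n(\gamma)\ge\gamma^{-1-m/2}$. Taking the supremum over all $F$ and all processes of class $(\mathrm G)$,*

$$\sup\mathsf E\,\Theta_n\Big(c\sqrt{\gamma\log(1/\gamma)}\Big)\longrightarrow\begin{cases}0&\text{if }c>\sqrt{m/8},\\ 1&\text{if }0<c<\sqrt{m/8}.\end{cases}$$

*Remark* 3.7. The upper bounds also hold for $m=1$, and they are proved for the time spent in $K$ outside a family of cycles, which is a stronger statement. Optimality is meant in the worst case over a class. The noise in our examples is switched on and off according to the past, and we do not claim the lower bounds for independent, identically distributed noise.

## 4. Proof of the upper bounds.

**4.1. Removing the perturbation and closing the path.**

**Lemma 4.1.** *If $\Delta(I)\le\varepsilon$, there is an $\varepsilon$-solution $\mathbf z$ on $I$ with $\|\mathbf z-\mathbf y\|\le\varepsilon$ on $I$. If $[a,b]\subset I$, $b-a\ge1$, and $\|\mathbf z(b)-\mathbf z(a)\|\le\eta$, then $[a,b]$ is an $(\varepsilon+\eta)$-cycle of $\mathbf y$.*

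*Proof.* Let $\omega$ be the second supremum in the definition of $\Delta(I)$. In each coordinate use McShane's formula

$$h^i(t)=\omega+\inf_{s\in I}\big(W^i(s)+\omega|t-s|\big).$$

The choice $s=t$ gives $h^i\le W^i+\omega$. The inequality $W^i(s)+\omega|t-s|\ge W^i(t)-2\omega$ gives $h^i\ge W^i-\omega$. Moreover $h^i$ is $\omega$-Lipschitz. Hence $\mathbf z=\mathbf y-W+h$ is locally absolutely continuous, with $\|\mathbf z-\mathbf y\|\le\omega$ and $\|\dot{\mathbf z}-v\|\le\omega$ almost everywhere. It is therefore an $\varepsilon$-solution.

For the second assertion take

$$\mathbf p(t)=\mathbf z(t)-\frac{t-a}{b-a}\big(\mathbf z(b)-\mathbf z(a)\big).$$

This changes position and velocity by at most $\eta$, and $\mathbf p(a)=\mathbf p(b)$. ∎

*Proof of Theorem* 3.1. Take $\mathbf z$ from Lemma 4.1. Whenever $\mathbf y(t)\in K$, the point $\mathbf z(t)$ is in one of the $N$ cubes. We proceed as in chronological loop erasure.

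Put $b_0=\min I$. Suppose that $b_{i-1}<\infty$ and that some cube other than $Q_1,\dots,Q_{i-1}$ is visited by $\mathbf z$ at a time $\ge b_{i-1}$. Let $a_i$ be the first such time, let $Q_i$ be such a cube containing $\mathbf z(a_i)$, and put

$$b_i=\sup\{t\in I:\mathbf z(t)\in Q_i\}.$$

The construction stops after at most $N$ rounds. None of $Q_1,\dots,Q_i$ is visited after $b_i$. Hence the intervals from $a_i$ to $b_i$ contain every time at which $\mathbf z$ is in a cube.

By Lemma 4.1, each of these intervals of length at least $1$ is an $(\varepsilon+\eta)$-cycle, also when $b_i=\infty$. Each of the others has length less than $1$. This proves the inequality. If the set of visits to $K$ is unbounded, the last $b_i$ is infinite. ∎

*Proof of Theorem* 3.3. For $c\le1$ the set $\{r<c\}$ is a union of nondegenerate intervals, so $r$ is measurable. Let $E$ be the first domain of integration, and let $t,t'\in E$ with $t'\ge t+1$. Lemma 4.1, applied on $[t,\infty)$, shows that $[t,t']$ is an $\varepsilon$-cycle for $\varepsilon=3\Delta(t)+\|\mathbf y(t)-\mathbf y(t')\|$. Since $3\Delta(t)<r(t)/2$,

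$$\|\mathbf y(t)-\mathbf y(t')\|\ge\max\{r(t),r(t')\}-\frac{r(t)}2\ge\frac{r(t)+r(t')}4.$$

Fix $s\in[0,1)$. The open cubes with center $\mathbf y(t)$ and side $r(t)/2$, for $t\in E\cap(s+\mathbb Z)$, are thus disjoint. They lie in a cube of side $d+1/2$. Comparing volumes gives

$$\sum_{t\in E\cap(s+\mathbb Z)}r(t)^m\le(2d+1)^m.$$

Integrate over $s$. ∎

**4.2. Passing to the limit.** The following compactness argument is standard; compare [15, proof of Theorem 2.8].

**Lemma 4.2.** *Assume Hypothesis* 1.1. *If closed $\varepsilon_k$-orbits, with $\varepsilon_k\to0$, converge in the Hausdorff metric to a compact set $L$, then $L$ is internally chain transitive.*

*Proof.* Parametrize the orbits by periodic $\varepsilon_k$-solutions $\mathbf p_k$ on $\mathbb R$. These are uniformly bounded and uniformly Lipschitz. Under Hypothesis 1.1, a locally uniform limit of such approximate solutions solves (I); this is the convergence theorem of [1, section 1.4]. By Ascoli's theorem, every sequence of translates $\mathbf p_k(t_k+\cdot)$ has a subsequence converging to a solution with values in $L$.

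Fix $x,x'\in L$ and $\theta,T>0$. It follows that, for large $k$, every translate of $\mathbf p_k$ is within $\theta/2$ of such a solution on $[0,2T+2]$. By periodicity, for large $k$ there are times $t$ and $t'\ge t+T+1$ at which $\mathbf p_k$ is within $\theta/2$ of $x$ and $x'$, respectively. Cut $[t,t']$ into pieces with lengths in $[T+1,2T+2]$, and replace $\mathbf p_k$ on each piece by the nearby solution. This is the required chain. ∎

*Proof of Corollary* 3.2. (i) Let $L=L(\mathbf y)$ be nonempty, and let $K$ be a compact neighborhood of one of its points. For large $k$, Theorem 3.1 on $[k,\infty)$ gives an $\varepsilon_k$-cycle $[a_k,\infty)$ with $a_k\ge k$ and $\varepsilon_k=\Delta(k)+1/k$. Choose an $\varepsilon_k$-cycle $[a_k,b_k]$ so long that $\mathbf y([a_k,b_k])$ passes within $1/k$ of every point of $L$ of norm at most $k$. The associated closed orbits $P_k$ have Kuratowski limit $L$.

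Conversely, let closed $\varepsilon_k$-orbits $P_k$ converge to $L\ne\emptyset$, and choose a convergent sequence $x_k\in P_k$. Follow $P_k$ from $x_k$ during a whole number of periods, of total length $T_k\ge1$, adding the correction $(t/T_k)(x_{k+1}-x_k)$. The concatenation of these pieces is a perturbed solution with $W=0$ and limit set $L$.

(ii) The set $\mathbf y(I)$ is within Hausdorff distance $2\varepsilon$ of a closed $\varepsilon$-orbit. For a half-line, one sees this by taking a sufficiently long initial part. If the assertion failed along a sequence $\varepsilon\to0$, a subsequence of these orbits would converge in the Hausdorff metric, contradicting Lemma 4.2.

(iii) The orbits $P_k$ constructed in (i) are now uniformly bounded, so they converge to $L(\mathbf y)$ in the Hausdorff metric. Apply Lemma 4.2. ∎

**4.3. Counting large fluctuations.** Fix $n$ and a number $\gamma\le1$ bounding the steps. Call $[\tau_j,\tau_k]\subset[0,\tau_n]$ *bad* if

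$$\|S_k-S_j\|>\varepsilon(2+\tau_k-\tau_j).$$

Let $B=B(\varepsilon)$ be the least number of closed intervals of length $3$ whose union meets every bad interval.

**Proposition 4.3.** *Let $K$ be a cube of side $d$, let $\|v_k\|\le M$ for $k<n$, and let $\varepsilon,\eta\in(0,1]$. Outside a family of $(\varepsilon+\eta+(M+1)\gamma)$-cycles, the time that $\mathbf w$ spends in $K$ before $\tau_n$ is at most $C\eta^{-m}(1+B)$, where $C$ depends only on $m,d,M$.*

*Proof.* Removing the $B$ intervals from $[0,\tau_n]$ leaves at most $B+1$ components. Shrink each to the interval between its first and last points of the form $\tau_k$, discarding it if it has no such point. This loses a length at most $2$ per component. The remaining intervals contain no bad interval, so $\Delta\le\varepsilon+(M+1)\gamma$ on each of them, by (1.1). Apply Theorem 3.1 to each. ∎

We divide $[0,\tau_n]$ into consecutive *windows* $[\tau_j,\tau_k]$, where $k$ is the first index with $\tau_k\ge\tau_j+2$. The last window may be shorter than $2$. Windows of length at least $2$ are called *complete*. All lengths are at most $2+\gamma$.

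**Lemma 4.4.** *Put $b=4\varepsilon^2/\gamma$. With $C$ depending only on $m$ and $q$,*

$$\mathsf EB\le\begin{cases}m\tau_n\,b/(e^b-1-b)&\text{under }(\mathrm G),\\[2pt] C(1+\tau_n)\,\gamma^{q/2}\varepsilon^{-q}&\text{under }(\mathrm M_q),\\[2pt] C(1+\tau_n)\big(\gamma^{q-1}\varepsilon^{-q}+e^{-b/C}\big)&\text{under }(\mathrm C_q).\end{cases}$$

*Proof.* Under $(\mathrm G)$ we use Page's cumulative sum rule [19]. Fix a coordinate $i$ and a sign, and set $\xi_k=\gamma_k(\pm U_k^i-\varepsilon)$ and $Y_0=0$. If $Y_{k-1}+\xi_k>2\varepsilon$, declare an alarm at time $\tau_k$ and put $Y_k=0$. Otherwise put $Y_k=(Y_{k-1}+\xi_k)^+$. In the absence of alarms at $\tau_{j+1},\dots,\tau_k$, one has $\xi_{j+1}+\dots+\xi_k\le Y_k\le2\varepsilon$. Hence every bad interval contains an alarm for one of the $2m$ choices, and $B$ is at most the total number of alarms.

With $\mu=2\varepsilon/\gamma$, condition $(\mathrm G)$ gives

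$$\mathsf E(e^{\mu\xi_k}\mid\mathcal F_{k-1})\le\exp(\mu^2\gamma_k^2/2-\mu\varepsilon\gamma_k)\le1.\tag{4.1}$$

The function $\phi(y)=e^{\mu y}-1-\mu y$ is nonnegative, vanishes at $0$, and increases on $\mathbb R_+$. Therefore

$$\phi(Y_k)+\phi(2\varepsilon)\mathbf 1\{\text{alarm at }\tau_k\}\le\phi(Y_{k-1}+\xi_k).$$

By (4.1), the conditional expectation of the right side is at most $\phi(Y_{k-1})+\mu\varepsilon\gamma_k$. Summing over $k$ bounds the expected number of alarms by $\mu\varepsilon\tau_n/\phi(2\varepsilon)$. Since $2\mu\varepsilon=b$, the first estimate follows.

For the other two classes, call a window *rough* if the oscillation of $(S_k)$ on it exceeds $\varepsilon$. An interval $[\tau_j,\tau_k]$ is covered by at most $2+(\tau_k-\tau_j)/2$ windows. If it is bad, one of them is rough. Thus $B$ is at most the number of rough windows.

There are at most $1+\tau_n$ windows, and on each of them $\sum\gamma_k^2\le3\gamma$ and $\sum\gamma_k^q\le3\gamma^{q-1}$. Under $(\mathrm M_q)$, the Burkholder–Davis–Gundy and Minkowski inequalities bound the $q$th moment of the oscillation by $C(\sum\gamma_k^2)^{q/2}$. Under $(\mathrm C_q)$ with $q\le2$, the former inequality bounds it by $C\sum\gamma_k^q$. Markov's inequality concludes in these cases.

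For $q>2$ we use Fuk's inequality [14]. If real martingale differences satisfy $\mathsf E(|\xi_k|^q\mid\mathcal F_{k-1})\le c_k^q$ for constants $c_k$, then, with $C=C(q)$,

$$\mathsf P\Big(\Big|\sum\xi_k\Big|\ge x\Big)\le Cx^{-q}\sum c_k^q+2\exp\Big(-\frac{x^2}{C\sum c_k^2}\Big).$$

Stopping at the first passage gives the same bound for the maximum of the partial sums. Apply it to each coordinate with $c_k=\gamma_k$ and $x=\varepsilon/2$. ∎

*Proof of Theorem* 3.5(i). We may assume that $\lambda$ exceeds a large constant. We may also assume $\lambda\varepsilon_n^*\le1$, because $\rho(x_k)\le1$. Put $\gamma=\gamma_n^*$, so that $\tau_n=(\varepsilon_n^*)^{-m}\le n$. In every row of the table, $\gamma\le(\varepsilon_n^*)^2/\log n$ for large $n$.

Apply Proposition 4.3 with $\varepsilon=\eta=\lambda\varepsilon_n^*/4$. Since $\varepsilon+\eta+2\gamma<\lambda\varepsilon_n^*$,

$$\mathsf E\,\Theta_n(\lambda\varepsilon_n^*)\le C\lambda^{-m}(1+\mathsf EB).$$

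It remains to check that $\mathsf EB$ is bounded. As $b\ge\lambda^2(\log n)/4$, the exponential terms of Lemma 4.4 contribute a bounded amount. The table gives $\gamma^{q/2}\le(\varepsilon_n^*)^{m+q}$ under $(\mathrm M_q)$. It gives $\gamma^{q-1}\le(\varepsilon_n^*)^{m+q}$ under $(\mathrm C_q)$, where for $q\ge m+2$ we use $2(q-1)\ge m+q$. So the polynomial terms are bounded as well. ∎

*Proof of Theorem* 3.6 *for $c>\sqrt{m/8}$.* Choose $c'\in(\sqrt{m/8},c)$ and put

$$\varepsilon=c'\sqrt{\gamma\log(1/\gamma)},\qquad\eta=\tfrac12(c-c')\sqrt{\gamma\log(1/\gamma)}.$$

For small $\gamma$, Proposition 4.3 and Lemma 4.4 bound the expectation by

$$C\big(\gamma\log(1/\gamma)\big)^{-m/2}\Big(\frac1{\tau_n}+\gamma^{4c'^2}\log(1/\gamma)\Big).$$

This tends to $0$, because $\tau_n\ge\gamma^{-m/2}$ and $4c'^2>m/2$. ∎

## 5. Proof of the lower bounds.

Throughout this part $m\ge2$. Replacing $F$ by $x\mapsto\varepsilon F(x/\varepsilon)$ multiplies the graph, the solutions, and the defects by $\varepsilon$, and leaves time unchanged. We therefore build examples with defect at least $1$ and then rescale.

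**5.1. Tracks.** Fix $\kappa\in(0,1]$ and set

$$A=(6/\kappa+1)\sqrt m+1>10,\qquad R=10A^2.$$

Tile $\mathbb R^m$ by cubes of side $4R$. A *track* is a cyclic or doubly infinite sequence of distinct cubes in which consecutive cubes share a face. In each cube, join the centers of the entrance and exit faces by a segment, or by a quarter circle of radius $2R$, orthogonal to both faces. We obtain a unit-speed curve $\Gamma$ whose derivative is $1/(2R)$-Lipschitz. Each cube contributes a length at least $\pi R$.

The normal discs of Euclidean radius $R$ lie in their respective cubes and are pairwise disjoint. A point of the tube that they form has a unique representation

$$x=\Gamma(s)+u,\qquad u\perp\Gamma'(s),$$

and $|u|$ is its Euclidean distance to $\Gamma$. For a cyclic track of length $\ell$, the coordinate $s$ is defined modulo $\ell$, and we lift it to $\mathbb R$ along paths.

In a straight cube $\nabla s=\Gamma'(s)$. In a curved cube $\nabla s=(2R/\varrho)\Gamma'(s)$, where $\varrho\in[R,3R]$ is the polar radius in the plane of the arc. So, almost everywhere along an absolutely continuous path $\mathbf z$ in the tube,

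$$\dot s=\nu\,\langle\Gamma'(s),\dot{\mathbf z}\rangle\ \text{ with }\ \tfrac23\le\nu\le2,\qquad \frac d{dt}\frac{|u|^2}2=\langle u,\dot{\mathbf z}\rangle.\tag{5.1}$$

(At almost every time spent on a face, both sides of the first identity vanish.)

Let $a(s)\in[-1,A]$ be a $1/\kappa$-Lipschitz function along the curve. Put $\chi=\min\{1,2-2|u|/R\}$ in the tube and $\chi=0$ outside. With $\mathbf e_1$ the first basis vector, define

$$f(x)=\chi\cdot\big(a(s)\Gamma'(s)-u\big)+(1-\chi)A\mathbf e_1.$$

Then $|f|\le A+R$, and $f$ is Lipschitz with a constant depending only on $m$ and $\kappa$. Along segments in $\{|u|\le R/2\}$, the Euclidean Lipschitz constants of $s$ and $u$ are at most $2$ and $3$. That of $f$ is then at most $2(1/\kappa+A/(2R))+3\le6/\kappa$.

**Lemma 5.1.**

(i) *Let $\beta<1$. A $\beta$-solution for $f$ that starts in $\{|u|\le A\}$ stays there. It satisfies $\dot s\ge2/3$ at almost every time at which $a(s)=A$.*

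(ii) *Let $|u(x)|\le1$ and $0<\gamma\le1$. The step from $x$ to $x+\gamma f(x)$ stays in $\{|u|\le1\}$ and changes $s$ by at most $3A\gamma$. If $a(s(x))=A$, it increases $s$ by at least $\gamma$.*

*Proof.* (i) Where $|u|\le2A$, a $\beta$-solution satisfies

$$|\dot{\mathbf z}-f(\mathbf z)|\le(6/\kappa+1)\sqrt m=A-1.$$

Thus $\langle u,\dot{\mathbf z}\rangle\le-|u|^2+(A-1)|u|<0$ for $A\le|u|\le2A$, and $\langle\Gamma'(s),\dot{\mathbf z}\rangle\ge a(s)-A+1$. Both claims follow from (5.1).

(ii) For $0\le t\le\gamma$,

$$|x+tf(x)-\Gamma(s+ta(s))|\le(1-t)|u|+\frac{t^2A^2}{4R}\le1.$$

Since $|f(x)|\le A+1$, formula (5.1) bounds the change of $s$ by $3A\gamma$. If $a(s)=A$, then along the segment the tangential component of $f(x)$ is at least $A-3A(A+1)/(2R)\ge A-1$. This gives the last claim. ∎

**5.2. Proof of Theorem 3.4.** If (ii) holds, (3.1) with $\Delta=0$ gives

$$m\int_0^1g(\varepsilon)\varepsilon^{m-1}d\varepsilon\le\int_0^\infty\min\{\rho(\mathbf x(t)),1\}^m\,dt<\infty.$$

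Conversely, assume (i). For $j\ge0$ put $k_j=1+\lfloor2^{-j(m-1)}g(2^{-j-1})\rfloor$. Then $\sum2^{-j}k_j<\infty$.

*Construction.* Take $\kappa=1$ and $a\equiv A$. Consider a box of $k_j\times2^j\times\dots\times2^j$ cubes. Choose a track that arrives from infinity in direction $\mathbf e_1$, visits all cubes of the box layer by layer, and leaves in direction $\mathbf e_1$. Let $\Sigma_j$ be the open slab, orthogonal to $\mathbf e_1$, formed by the $k_j$ layers of the tiling that contain the box and one more layer on each side. In the two extra layers the first component of $f$ equals $A$.

Rescale this slab and its field by $2^{-j}$. Place the slabs in order along $\mathbf e_1$, so that all boxes have cross-section $[0,4R]^{m-1}$, leaving a gap of width $4R\,2^{-j}$ after the $j$th slab. The total width is finite. Let $F$ be given by the rescaled field on each open slab, and let $F(x)=\{v:|v|\le A+R\}$ elsewhere. Hypothesis 1.1 holds.

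*The defect.* Work in the unscaled coordinates of $\Sigma_j$, and let $x$ be a point of the box with $|u(x)|\le1$. Let $\beta<1$, and consider a $\beta$-solution for $F$ on $\mathbb R_+$ starting within $\beta$ of $x$. It starts in $\{|u|\le A\}$. While its distance from the complement of the slab exceeds $1$, it is a $\beta$-solution for $f$. By Lemma 5.1(i), it therefore follows the tube until it reaches the middle hyperplane of the last layer. Near that hyperplane every $\beta$-solution has $\dot z^1\ge A-1>0$, so it never crosses back and cannot be periodic. Hence $\rho(x)\ge1$, which is $2^{-j}$ after rescaling.

*The path.* Let $\mathbf x$ follow $\Gamma$ through each slab and cross each gap along a segment to the next entrance. This is a bounded solution, and it spends a time at least $\pi R/A\ge1$ in each cube of each box. For $2^{-j-1}<\varepsilon\le2^{-j}$, the time with $\rho\ge\varepsilon$ is thus at least $k_j2^{j(m-1)}\ge g(\varepsilon)$.

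A process without noise can take the same route. By Lemma 5.1(ii), it crosses each slab in finitely many steps with $|u|\le1$, and spends a time at least $(\pi R-3A)/(3A)\ge1$ in each cube. It then lands in the following gap. There it can choose its velocities so as to reach the next entrance exactly and enter along $\Gamma$. ∎

**5.3. A closed track with a barrier.** Suppose that the steps are at most $\kappa$, and put $D=4+6\kappa$. A *kick* for a complete window is a family $\xi_k=\zeta_kh_k$ indexed by the steps of that window. Here the $\zeta_k$ are independent fair signs, and the variables $h_k\in[0,D+2]$ are jointly independent of the signs. The *strength* of the kick is $\mathsf P(\sum\xi_k\ge D)$.

**Proposition 5.2.** *There is $C=C(m,\kappa)$ with the following property. Let $0<\varepsilon\le1/C$. Suppose that all but at most $n_1$ complete windows carry kicks, mutually independent and of strength at least $p$, and put $\xi_k=0$ elsewhere. Then there are a single-valued $C$-Lipschitz map $F$ and a process in $[-1,1]^m$, with $\|v_k\|\le1$, such that*

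$$1-\mathsf E\,\Theta_n(\varepsilon)\le C\varepsilon^m(n_1+1/p).$$

*The filtration is generated by $(\xi_k)$, and $U_k$ equals either $0$ or $(\varepsilon\xi_k/\gamma_k)\mathbf e_1$, the choice being $\mathcal F_{k-1}$-measurable.*

*Proof. Step* 1: *the field.* Let $N$ be the largest even integer with $4RN\varepsilon\le2$; for small $\varepsilon$ we have $N\ge4$. There is a cyclic track through all cubes of a block of $N^m$ cubes centered at the origin. To see this, order the $N^{m-1}$ rows parallel to $\mathbf e_1$ so that consecutive rows are adjacent. Sweep positions $2,\dots,N$ of these rows back and forth, and return through position $1$. The length of the track satisfies $\ell\ge\pi RN^m\ge\varepsilon^{-m}/C$.

Some cube is crossed straight in direction $\mathbf e_1$. Put $s=0$ at its center, and take

$$a(s)=\min\big\{A,\ -1+\kappa^{-1}d(s,[-1,1]+\ell\mathbb Z)\big\}.$$

Define, modulo $\ell$,

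$$J=[-1-2\kappa,\,1+2\kappa],\qquad Z=[-13A,\,13A].$$

Then $a\ge1$ outside $J$, and $a(s)=A$ when $d(s,\ell\mathbb Z)\ge A+2$. We claim that

$$|u(x)|\le1\ \text{ and }\ d(s(x),\ell\mathbb Z)\ge4A\quad\Longrightarrow\quad\rho(x)\ge1.\tag{5.2}$$

Indeed, let $\beta<1$. A $\beta$-solution starting within $\beta$ of $x$ starts in $\{|u|\le A\}$ and stays there. Its initial coordinate $s_0$ can be taken in $[3A,\ell-3A]$. Near $s_0$ it has $\dot s\ge2/3$, so $s>s_0$ at all later times. When $|s-\ell|<1-\beta$, the first component of $f$ equals $-1$ at all points within distance $\beta$, so $\dot s\le-1+\beta<0$. Thus $s_0<s<\ell$ at all later times, and the solution is not periodic. This proves (5.2).

*Step* 2: *the process.* Start at $X_0=\Gamma(\ell/2)$ and take the steps $X_k=X_{k-1}+\gamma_kf(X_{k-1})$, with one exception. Call a window a *trial* if it carries a kick and begins with $s\in J$. During a trial, add $\xi_k\mathbf e_1$ at each step, up to and including the first step at which the sum of these $\xi_k$ leaves $(-D,D)$.

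The trial *succeeds* if the sum leaves upward. By symmetry, the probability of success given the past is half the probability of leaving. It is therefore at least $\frac12\mathsf P(|\sum\xi_k|\ge D)\ge p$.

In the straight cube, the added terms change only $s$, and the drift changes $s$ by $\gamma_ka(s)$. The stopped sums have absolute value at most $2D+2\le22$. So in any window beginning in $J$ we have $d(s,\ell\mathbb Z)\le3+3A+22\le6A$, and the process stays in that cube. Together with Lemma 5.1(ii), this gives $|u(X_k)|\le1$ for all $k$.

We record four facts about windows, writing $s$ relative to the nearest multiple of $\ell$.

(a) A window that begins outside $Z$ has no noise and moves $s$ forward by at most $9A$. All its iterates have defect at least $1$, by (5.2).

(b) A window that begins in $J$ ends in the same component of $Z$.

(c) A complete window that begins in $Z\setminus J$ either ends in $J$ or increases $s$ by at least $2$. Indeed, it has no noise and takes place in the straight cube. If its iterates avoid $J$, use $a\ge1$. Otherwise it began to the left of $J$. The map $s\mapsto s+\gamma_ka(s)$ is nondecreasing, since $\gamma_k\le\kappa$, and moves $\min J$ to the right. So the window ends in $J$ or to the right of $J$, and $J$ has length at least $2$.

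(d) A successful trial ends to the right of $J$. Indeed $a\ge-1$, so at its end

$$s\ge(-1-2\kappa)-(2+\kappa)+D=1+3\kappa.$$

*Step* 3: *counting windows.* A *passage* is a maximal run of consecutive windows beginning in $Z$. By (b) and (c), a passage can leave its component of $Z$ only to the right. Before each passage, $s$ must therefore advance by at least $\ell/4$ without noise, which takes time at least $\ell/(12A)$. The number of passages is thus at most

$$P=12A\tau_n/\ell.$$

If $P<1$, all iterates have defect at least $1$, by (a). Suppose that $P\ge1$. By (d), and since $a\ge1$ to the right of $J$, each passage contains at most one success. The expected number of trials is therefore at most $P/p$. At most $n_1+1$ other windows begin in $J$.

By (c), a maximal run of windows beginning in $Z\setminus J$ has at most $13A+1$ members. Such a run either opens a passage or follows a window beginning in $J$. Hence the expected total length of the windows beginning in $Z$ is at most

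$$C(P/p+n_1+1+P)\le C'P\,(n_1+1/p).$$

In all other windows the defect is at least $1$. Divide by $\tau_n$ and rescale, setting $x_k=\varepsilon X_k$ and $F(x)=\{\varepsilon f(x/\varepsilon)\}$. The block is mapped into $[-1,1]^m$, and $\|v_k\|\le(A+1)\varepsilon\le1$. ∎

**5.4. Choice of the kicks.**

*Proof of Theorem* 3.6 *for $c<\sqrt{m/8}$.* Choose $\kappa$ so small that $D^2c^2/4<m/2$. Put $\varepsilon=c\sqrt{\gamma\log(1/\gamma)}$. Every complete window has $n_0=\lceil2/\gamma\rceil$ steps; give it the kick with $h_k=\gamma/\varepsilon$. The resulting noise is $0$ or $\pm\mathbf e_1$ with a fair sign, and so satisfies $(\mathrm G)$.

For fair signs, $\mathsf P(\zeta_1+\dots+\zeta_{n_0}\ge x\sqrt{n_0})=\exp(-(1+o(1))x^2/2)$ when $x\to\infty$ and $x=o(n_0^{1/6})$; see [13, section VII.6]. Taking $x=D\varepsilon/(\gamma\sqrt{n_0})$ gives the strength $p=\gamma^{D^2c^2/4+o(1)}$. Hence $\varepsilon^m/p\to0$, and Proposition 5.2 applies with $n_1=0$. ∎

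Unequal steps require the following estimate.

**Lemma 5.3.** *Let $b_1,\dots,b_{n_0}\ge0$ have sum $H\ge33$, and put $\mu=\max\{1,33n_0/H^2\}$. There are numbers $0\le h_k\le\min\{b_k,12\}$ such that*

$$\mathsf P\Big(\sum\zeta_kh_k\ge10\Big)\ge\frac1{16}e^{-20\mu}.$$

*Proof.* By convexity and the inequality $\log\cosh x\ge\min\{x,x^2\}/3$ for $x\ge0$,

$$\sum\log\cosh(\mu b_k)\ge n_0\log\cosh(\mu H/n_0)\ge11\mu\ge10\mu+\log2.$$

Multiplying all $b_k$ by a common factor in $(0,1]$, we obtain numbers $h_k$ with $\prod\cosh(\mu h_k)=2e^{10\mu}$. In particular $e^{\mu h_k}\le4e^{10\mu}$, so $h_k\le12$.

Let $V=\exp(\mu\sum\zeta_kh_k)$. Then $\mathsf EV=2e^{10\mu}$. Also $\mathsf EV^2\le(\mathsf EV)^4$, because $\cosh2x\le\cosh^4x$. The Paley–Zygmund inequality gives

$$\mathsf P\big(V\ge\tfrac12\mathsf EV\big)\ge\frac{(\mathsf EV)^2}{4\,\mathsf EV^2}\ge\frac1{16}e^{-20\mu}.\qquad∎$$

*Proof of Theorem* 3.5(ii). We may assume that $\lambda$ is below a small constant. Take $\kappa=1$, so that $D=10$, and put

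$$\varepsilon=\lambda\varepsilon_n^*,\qquad n_0=\lceil1/\gamma_n^*\rceil\le2/\gamma_n^*.$$

At most $n/n_0\le(\varepsilon_n^*)^{-m}$ windows have more than $n_0$ steps. By Proposition 5.2, it suffices to give every other complete window a kick of strength at least $(\varepsilon_n^*)^m/C$, in such a way that the noise belongs to the class. When applying Lemma 5.3 we pad with zeros.

*Classes $(\mathrm G)$ and $(\mathrm C_q)$ with $q\ge m+2$.* Use Lemma 5.3 with $b_k=\gamma_k/\varepsilon$. The noise is conditionally symmetric and $|U_k|\le1$, so it belongs to these classes. Here $H\ge1/\varepsilon$, whence $\mu\le1+66\lambda^2\log n$. The strength is at least $n^{-1320\lambda^2}/C$, which suffices for small $\lambda$ and large $n$.

*Class $(\mathrm M_q)$.* Put $\sigma=(\varepsilon_n^*)^{-m/q}$ and use Lemma 5.3 with $b_k=\sigma\gamma_k/\varepsilon$. Then $n_0/H^2\le n_0\varepsilon^2/\sigma^2\le2$, so $\mu\le66$. Multiply all $h_k$ of the window by a single Bernoulli variable of mean $\sigma^{-q}=(\varepsilon_n^*)^m$. This gives $\mathsf E\|U_k\|^q\le1$ and the required strength.

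*Class $(\mathrm C_q)$ with $q<m+2$.* Let the $h_k$ be independent, equal to $10$ with probability $p_k$ and to $0$ otherwise. Condition $(\mathrm C_q)$ holds if $p_k\le(\gamma_k/(10\varepsilon))^q$. By Hölder's inequality on the window,

$$\sum\gamma_k^q\ge n_0^{1-q}\ge2^{1-q}(\varepsilon_n^*)^{m+q}.$$

We can therefore arrange that $\sum p_k=20^{-q}(\varepsilon_n^*)^m\le1/2$. The probability that exactly one $h_k$ is nonzero and has a positive sign is at least $\frac14\sum p_k$. This is the required strength. ∎

## 6. Applications.

**6.1. Decreasing steps.** For polynomial steps there are two almost sure regimes.

**Corollary 6.1.** *Let $F$ be bounded on bounded sets, let the noise satisfy $(\mathrm G)$, and let $\gamma_n=n^{-\alpha}$ with $0<\alpha\le1$. The following hold almost surely on the event that $(x_n)$ is bounded.*

(i) *If $\alpha>2/(m+2)$, then $\sum_{n\ge1}n^{-\alpha}\rho(x_n)^m<\infty$.*

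(ii) *If $\alpha\le2/(m+2)$ and $c>\sqrt{m/8}$, then $\rho(x_n)\le c\sqrt{\gamma_n\log(1/\gamma_n)}$ outside a set of integers of density zero.*

*If $\|x_n\|$ and $\|v_n\|$ are bounded by a constant $M$, the expectation of the series in* (i) *is bounded in terms of $m$, $\alpha$, and $M$ only.*

*Proof.* Let $M\ge1$, possibly random, bound $\|x_n\|$ and $\|v_n\|$.

(i) By (4.1) and the maximal inequality for positive supermartingales,

$$\mathsf P\Big(\sup_{k>j}\frac{\|S_k-S_j\|}{2+\tau_k-\tau_j}>\varepsilon\Big)\le2m\,e^{-4\varepsilon^2/\gamma_{j+1}}.$$

Take $\varepsilon=t\sqrt{\gamma_{j+1}\log(j+2)}$ and sum over $j\ge0$. The resulting bound is $2m\sum_j(j+2)^{-4t^2}$. So there is a random variable $\Xi$, with $\mathsf E\,\Xi^m$ bounded in terms of $m$, such that each supremum is at most $\Xi\sqrt{\gamma_{j+1}\log(j+2)}$. By (1.1),

$$\Delta(\tau_j)\le C(\Xi+M)\sqrt{\gamma_{j+1}\log(j+2)},$$

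where $C$ depends only on $\alpha$. Since $\alpha(1+m/2)>1$, it follows that $\int_0^\infty\Delta^m\le C'(\Xi+M)^m$. Now use (3.1) and $\rho(\mathbf w(t))\le Mr(t)$. This also proves the last assertion.

(ii) Choose $c'>\sqrt{m/8}$ and $\theta>1$ with $c'\theta^2<c$. Let $n_j=\lceil\theta^j\rceil$. For large $j$, apply Proposition 4.3 to the block $n_j\le n<n_{j+1}$ with

$$\gamma=n_j^{-\alpha},\qquad\varepsilon=c'\sqrt{\gamma\log(1/\gamma)},\qquad\eta=(\theta-1)\varepsilon.$$

The duration $T_j$ of the block is at least a constant times $n_j\gamma\ge\gamma^{-m/2}$, and its steps are comparable to each other. Let $B_j$ be the variable $B$ of the block. The proportion of its indices that violate the claimed inequality is at most

$$C\varepsilon^{-m}/T_j+C\varepsilon^{-m}B_j/T_j,$$

where $C$ may depend on $M$ but not on $j$. The first term tends to $0$. By Lemma 4.4, the expectation of $\varepsilon^{-m}B_j/T_j$ is $O(\gamma^{4c'^2-m/2}\log(1/\gamma))$, which is summable in $j$. So the second term tends to $0$ almost surely. ∎

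For $m\ge2$ the exponent $m$ in (i) cannot be lowered, even without noise. This follows from Theorem 3.4 with $g(\varepsilon)=\varepsilon^{-p}$, $0<p<m$.

**6.2. Decision problems and fictitious play.** We return to Example 2.3, where $\gamma_n=1/n$.

**Corollary 6.2.**

(i) *If the outcome set $E$ lies in the Euclidean unit ball, then*

$$\mathsf E\sum_{n\ge1}\frac{\rho(x_n)^m}n\le C(m),$$

*whatever the strategy and the behavior of the opponents.*

(ii) *In a finite game with action sets $A^i$, describe mixed profiles by $m=\sum_i(\#A^i-1)\ge1$ coordinates in $[0,1]$. Let $\rho$ be the recurrence defect of the best-response inclusion. Every fictitious play path, with any tie-breaking rule, satisfies*

$$\sum_{n\ge0}\frac{\rho(x_n)^m}{n+1}\le3^m+2\cdot6^m.$$

*Proof.* (i) The noise $H_{n+1}-\mathsf E(H_{n+1}\mid\mathcal F_n)$ satisfies $(\mathrm G)$ by Hoeffding's lemma. Apply Corollary 6.1 with $\alpha=1$ and $M=2$.

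(ii) Here $U_n=0$ and $\rho(x_n)\le\|v_n\|\le1$. By (1.1), $\Delta(\tau_n)\le1/(n+1)$, so $\int_0^\infty\Delta^m\le\sum_{n\ge0}(n+1)^{-1-m}\le2$. Apply (3.1) with $d=1$. ∎
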